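\documentclass[aps,secnumarabic,nobalancelastpage,amsmath,amssymb,nofootinbib]{revtex4}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lem}[equation]{Lemma}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Matrices That Are Nearly the Inverse of a Banded Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A converse to the quantitative Nullity Theorem is proved. Let $G$ be a real or complex $M\times M$ matrix of spectral norm at most one. Suppose that every submatrix above the $p$th subdiagonal or below the $p$th superdiagonal has $(p+1)$st singular value at most $\epsilon$, where $p\geq1$ and $\epsilon>0$. Then $G$ is within $O_p((M^p\epsilon)^{1/(p+1)})$ of the inverse of a matrix of bandwidth $p$, whatever its condition number. For $M\geq7p$ the exponent $1/(p+1)$ is optimal. For $p=1$ the dependence on $M$ is optimal as well. The analogous statement for integral operators fails even when $\epsilon=0$.
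\end{abstract}

\maketitle

\section{Introduction}

The inverse of a banded matrix can be recognized from its submatrices. An invertible matrix $G$ has an inverse of bandwidth $p$ exactly when certain overlapping corner blocks of $G$ have rank at most $p$. This is Asplund's theorem \cite{Asplund}, a consequence of the Nullity Theorem \cite{Strang}. Lang \cite{Lang} made one direction quantitative. He estimated the $(p+1)$st singular value of one such block of $K^{-1}$ when $K$ is nearly banded, and proposed it as a measure of the quality of the banded approximation.

This paper asks whether that measure has a converse. If the $(p+1)$st singular values of \emph{all} the blocks are at most $\epsilon$, how far is $G$ from the inverse of a banded matrix?

For $\|G\|\leq1$ and a fixed size $M\geq7p$, the worst case turns out to be of order $\epsilon^{1/(p+1)}$. We prove an upper bound of order $(M^p\epsilon)^{1/(p+1)}$ and, for $\epsilon\leq1/M$, a lower bound of order $(M\epsilon)^{1/(p+1)}$, with constants depending only on $p$. The two bounds agree for tridiagonal matrices. For $p\geq2$ they agree in the power of $\epsilon$ but not in the power of $M$.

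No condition number appears in these bounds. One could instead compare the blocks of $G$ with those of $K=G^{-1}$, as in \cite{Lang} or \cite[Lemma 3.3]{BMR}, and then discard the entries of $K$ outside the band. The constants in that approach involve the size of $K$. They deteriorate for discretized differential operators, where $K$ is large while the Green's function $G$ stays bounded.

The closest earlier result is the Hankel-norm approximation theorem of Dewilde and van der Veen \cite{DV}. It repairs all the blocks on \emph{one} side of the diagonal at a cost of $\epsilon$. For hierarchical formats, whose low rank blocks avoid the diagonal, the error is also linear in the truncation level \cite{KMR,Amsel}. In our problem the upper and lower blocks share $2p-1$ diagonals, and the two repairs have to agree there. This is what produces the fractional power. The \L ojasiewicz inequality guarantees some H\"older exponent for each fixed size (see \cite{CSZ} for its use with rank constraints), but does not identify it. We know of no earlier determination of this exponent, even for $p=1$.

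At the end we show that the converse fails for integral operators.

\section{The rank conditions}

Let $\F$ be $\mathbb{R}$ or $\mathbb{C}$, and let $1\leq p<M$. We write $\|\cdot\|$ for the Euclidean and spectral norms. Constants implied by $O(\cdot)$ depend only on $p$. A matrix $K$ has \emph{bandwidth} $p$ if $k_{ij}=0$ for $|i-j|>p$.

For an $M\times M$ matrix $G$ and $0\leq n\leq M-p$, let $C_n$ be the block with rows $1,\dots,n+p$ and columns $n+1,\dots,M$. Let $C_n'$ be the block with rows $n+1,\dots,M$ and columns $1,\dots,n+p$. Put
\[
\delta_+(G)=\max_n\sigma_{p+1}(C_n),\qquad
\delta_-(G)=\max_n\sigma_{p+1}(C_n'),\qquad
\delta(G)=\max\{\delta_+(G),\delta_-(G)\},
\]
where missing singular values count as zero. We will compare $\delta(G)$ with
\[
d(G)=\inf\{\|G-K^{-1}\|:K\text{ is invertible and has bandwidth }p\}.
\]
Both $\delta$ and $d$ are homogeneous and $1$-Lipschitz.

\begin{thm}[Asplund \cite{Asplund,Strang}]\label{asplund}
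An invertible matrix $G$ has an inverse of bandwidth $p$ if and only if $\delta(G)=0$.
\end{thm}

In particular, $\delta(G)\leq d(G)$.

It is convenient to express the rank conditions through flags. Vectors of $\F^M$ are rows, and $g_r$ is the $r$th row of $G$. Let $E_k=\mathrm{span}\{e_j:j\leq k\}$ and $F_k=\mathrm{span}\{e_j:j\geq k\}$. An \emph{upper flag} is a chain $P_0\subset\dots\subset P_M$, and a \emph{lower flag} is a chain $Q_1\supset\dots\supset Q_{M+1}$, such that
\[
\dim P_k=k,\quad E_{k-p}\subset P_k,\qquad\qquad
\dim Q_k=M+1-k,\quad F_{k+p}\subset Q_k .
\]

\begin{lem}\label{flags}
We have $\delta_+(G)=0$ if and only if $g_r\in P_r$ for all $r$, for some upper flag $P$. Likewise, $\delta_-(G)=0$ if and only if $g_r\in Q_r$ for all $r$, for some lower flag $Q$.
\end{lem}

\begin{proof}
The spaces $R_k=E_{k-p}+\mathrm{span}\{g_1,\dots,g_k\}$ increase with $k$. Their dimension is at most $k$ for $k<p$, and equals $k-p+\mathrm{rank}\,C_{k-p}$ for $k\geq p$. Hence $\delta_+(G)=0$ means that $\dim R_k\leq k$ for all $k$. This is clearly necessary for the flag to exist. If it holds, start from $P_M=\F^M$ and let $P_k$ be a hyperplane of $P_{k+1}$ containing $R_k$. The second statement follows by reversing the order of the indices.
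\end{proof}

The next lemma is the one-sided theorem of \cite{DV}, in the form that we need. We include a proof, which follows the indefinite-form method of Ball and Helton \cite{BH}.

\begin{lem}\label{oneside}
If $\epsilon>\delta_+(G)$, there is a matrix $G^+$ with $\delta_+(G^+)=0$ and $\|G^+-G\|<\epsilon$. The same holds for $\delta_-$.
\end{lem}

\begin{proof}
After decreasing $\epsilon$ slightly, we may assume that it is not a singular value of any $C_n$. On $\F^M\oplus\F^M$ consider the form
\[
q(x,w)=\epsilon^2\|x\|^2-\|w-xG\|^2 ,
\]
of signature $(M,M)$. On $V_n=E_{n+p}\oplus E_n$ it equals $\epsilon^2\|x\|^2-\|xC_n\|^2-\|w'\|^2$, where $w'$ consists of the first $n$ coordinates of $w-xG$. Thus $q$ is nondegenerate on $V_n$ and has at least $n$ positive squares there.

Since the $V_n$ are nested and nondegenerate, the whole space has a $q$-orthogonal basis containing a basis of each $V_n$. Let $W$ be the span of the $M$ basis vectors on which $q$ is positive. Then $q$ is positive definite on $W$, so $W=\{(x,xG^+):x\in\F^M\}$ for a matrix $G^+$ with $\|G^+-G\|<\epsilon$. Moreover $\dim(W\cap V_n)\geq n$. This says that the block $C_n$ of $G^+$, which has $n+p$ rows, has a left kernel of dimension at least $n$.
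\end{proof}

\section{The main theorem}

A first attempt would be to apply Lemma \ref{oneside} on each side and hope that the results can be matched at a cost $O(\epsilon)$. This fails already for $p=1$ and
\[
G=\begin{pmatrix}0&t&1\\0&0&t\\1&0&0\end{pmatrix},\qquad 0<t\leq1 .
\]
Here $\delta(G)\leq t^2$. The inverse of a tridiagonal matrix, if it is near $G$, must satisfy $g_{12}g_{23}/g_{13}=g_{22}=g_{21}g_{32}/g_{31}$. A perturbation much smaller than $t$ leaves the left side near $t^2$ and the right side much smaller than $t^2$. So $d(G)$ is at least a constant times $t$.

We will therefore keep both one-sided approximations and move them until they meet. A \emph{configuration} consists of matrices $G^+,G^-$, an upper flag $P$ and a lower flag $Q$, with $g_r^+\in P_r$ and $g_r^-\in Q_r$ for all $r$. Its \emph{mismatch} is $\Delta=G^+-G^-$. For an interval of integers $J=[b,a]\subset[1,M]$, put
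\[
Y(J)=Y[b,a]=Q_b\cap P_a,\qquad\text{so that}\qquad \dim Y(J)\geq|J|=a-b+1 .
\]

The basic operation is a rank-one \emph{move}. Let $2\leq|J|\leq2p+1$, let $y\in Y(J)$ be a unit vector, and let $\zeta$ be a column with $\|\zeta\|\leq1/2$. Write $\zeta=\xi-\xi'$, where $\xi$ is supported on the indices $\geq a-p$ and $\xi'$ on the indices $<a-p$. The matrices
\[
S=I+\xi y,\qquad S'=I+\xi'y
\]
are invertible and have $y$ as a left eigenvector. The move sets $\hat P_k=P_kS$, $\hat Q_k=Q_kS'$ and
\[
\hat g_r^+=g_r^++\begin{cases}(g_r^+\xi)y,&r<a,\\ (g_r^-\xi')y,&r\geq a,\end{cases}
\qquad
\hat g_r^-=g_r^-+\begin{cases}(g_r^+\xi)y,&r\leq b,\\ (g_r^-\xi')y,&r>b.\end{cases}
\]

\begin{lem}\label{move}
The result of a move is a configuration with the following properties.
\begin{enumerate}
\item[(i)] $\hat P_k=P_k$ for $k\geq a$, and $\hat Q_k=Q_k$ for $k\leq b$.
\item[(ii)] $\hat G^\pm-G^\pm=f^\pm y$, where $f^\pm$ are columns of norm at most $\|\zeta\|\max\{\|G^+\|,\|G^-\|\}$.
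\item[(iii)] For $b<r<a$, row $r$ of the mismatch changes by $\ell_r(\zeta)y$, where $\ell_r(\zeta)=g_r^+\xi-g_r^-\xi'$ is linear in $\zeta$. The other rows of the mismatch do not change.
\item[(iv)] Let $w\in Y[b',a']$. If $b'\leq b$ then $wS\in\hat Y[b',a']$. If $a'\geq a$ then $wS'\in\hat Y[b',a']$.
\end{enumerate}
\end{lem}

\begin{proof}
Any subspace containing $y$ is invariant under $S$ and $S'$. This gives (i) and (iv).

For $k<a$, the matrix $S$ fixes $E_{k-p}$ pointwise. For $k>b$, the matrix $S'$ fixes $F_{k+p}$ pointwise, because $k+p\geq a-p$. Together with (i), this shows that $\hat P$ and $\hat Q$ are again an upper and a lower flag.

For $r<a$ we have $\hat g_r^+=g_r^+S\in\hat P_r$. For $r\geq a$ we have only added a multiple of $y\in P_r=\hat P_r$. Similarly $\hat g_r^-\in\hat Q_r$. Finally, (ii) and (iii) are read off from the formulas, using $\|\xi\|^2+\|\xi'\|^2=\|\zeta\|^2$.
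\end{proof}

We first settle the case $\delta(G)=0$, where $G$ may be singular. Results of this kind are known: see \cite{VVM} for the closure of the symmetric semiseparable matrices, and \cite{KLS} for a general irreducibility theorem over $\mathbb{C}$. The moves give a short direct proof over both fields.

\begin{lem}\label{closure}
If $\delta(G)=0$, then $d(G)=0$.
\end{lem}

\begin{proof}
Lemma \ref{flags} gives a configuration with $G^+=G^-=G$. For $1\leq b\leq a+1\leq M+1$, call the pair $(b,a)$ \emph{regular} if $Q_b+P_a=\F^M$, or equivalently $\dim(Q_b\cap P_a)=a-b+1$. Regularity is an open condition on the flags. It is automatic if $b=1$, if $a=M$, or if $a-b+1\geq2p$.

Suppose that some pair is not regular. Choose one with the largest difference $a-b$, and rename it $(b+1,a-1)$. Then $J=[b,a]$ lies in $[1,M]$ and $2\leq|J|\leq2p+1$. The pairs $(b,a)$, $(b,a-1)$ and $(b+1,a)$ are regular. Hence $Y[b,a-1]$ and $Y[b+1,a]$ are hyperplanes of $Y(J)$. Their intersection has dimension greater than $|J|-2$, so they are the same hyperplane $H$.

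Take a unit vector $y\in Y(J)\setminus H$. Since $\dim H=|J|-1$, there is a unit vector $z\in H$ with $\ell_r(z^*)=0$ for all $b<r<a$. Make the move with $\zeta=\tau z^*$ and small $\tau>0$. The mismatch remains zero, and the two hyperplanes become $HS$ and $HS'$. They are now distinct, for otherwise $\tau y=zS-zS'$ would lie in $HS$, and hence $y\in H$. So $(b+1,a-1)$ has become regular, and for small $\tau$ no regular pair has been lost.

After finitely many arbitrarily small moves, all pairs are regular. Then $P_r\cap Q_r$ is a line containing $g_r$. It is spanned by a vector $z_r\notin P_{r-1}$, because $P_{r-1}\cap Q_r=0$. Thus the $z_r$ are independent. For small $\tau\neq0$, the matrix with rows $g_r+\tau z_r$ is invertible, and it satisfies $\delta=0$ by Lemma \ref{flags}. Now apply Theorem \ref{asplund}.
\end{proof}

The next lemma is the source of the exponent. A move of size $\eta$ allows us to shorten an interval by \emph{two}, at the price of a \emph{single} factor $1/\eta$.

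\begin{lem}\label{split}
Let $J=[b,a]$ with $3\leq|J|\leq2p+1$, let $y\in Y(J)$ be a unit vector, and let $0<\eta\leq1/2$. Let $Z$ be a space of columns of codimension at most $|J|-3$. There is $\zeta\in Z$ with $\|\zeta\|\leq\eta$ such that, after the move,
\[
y=y_1+y_2+y_3,\qquad y_1\in\hat Y[b+2,a],\quad y_2\in\hat Y[b,a-2],\quad y_3\in\hat Y[b+1,a-1],
\]
and $\|y_j\|\leq30/\eta$ for $j=1,2,3$.
\end{lem}

\begin{proof}
Let $\mathcal B=\{\zeta\in Z:\|\zeta\|\leq\eta\}$. Since $\dim Y[b+2,a]\geq|J|-2$, this space contains a unit vector $z$ with $z^*\in Z$.

Suppose first that $y\notin P_{a-1}$. Write $z=sy+z_0$ with $s\in\F$ and $z_0\in P_{a-1}$. Then
\[
zS'=zS-(z\zeta)y=z_0S+\phi_1(\zeta)y,\qquad \phi_1(\zeta)=s(1+y\xi)-z\zeta .
\]
When $\phi_1(\zeta)\neq0$, the vector $y_1=zS'/\phi_1(\zeta)$ therefore satisfies
\begin{equation}\label{y1}
y_1\in\hat Y[b+2,a],\qquad y-y_1\in\hat P_{a-1},\qquad \|y_1\|\leq\frac{3}{2|\phi_1(\zeta)|}.
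\end{equation}
The function $\phi_1$ is affine, with $\phi_1(0)=s$ and $|\phi_1(\eta z^*)|\geq\eta-\frac32|s|$. Hence $\max_{\mathcal B}|\phi_1|\geq\eta/3$. If instead $y\in P_{a-1}$, then also $y\in\hat P_{a-1}$, and \eqref{y1} holds with $y_1=0$ and $\phi_1\equiv1$.

Now exchange the roles of the two flags. Take a unit vector $z'\in Y[b,a-2]$ with $z'^*\in Z$. If $y\notin Q_{b+1}$, write $z'=s'y+z_0'$ with $z_0'\in Q_{b+1}$, and put
\[
\phi_2(\zeta)=s'(1+y\xi')+z'\zeta,\qquad y_2=z'S/\phi_2(\zeta).
\]
Otherwise put $y_2=0$ and $\phi_2\equiv1$. As before, $\max_{\mathcal B}|\phi_2|\geq\eta/3$, and
\begin{equation}\label{y2}
y_2\in\hat Y[b,a-2],\qquad y-y_2\in\hat Q_{b+1},\qquad \|y_2\|\leq\frac{3}{2|\phi_2(\zeta)|}.
\end{equation}

Choose $\zeta_j\in\mathcal B$ with $|\phi_j(\zeta_j)|\geq\eta/3$. Both $|\phi_1|$ and $|\phi_2|$ are at least $\eta/9$ at one of the points $\zeta_1$, $\zeta_2$, $(\zeta_1+\zeta_2)/2$. Indeed, if this fails at the first two, the triangle inequality gives it at the midpoint. Take that point as $\zeta$. By \eqref{y1} and \eqref{y2}, the vector $y_3=y-y_1-y_2$ lies in $\hat P_{a-1}\cap\hat Q_{b+1}$, and all three norms are at most $1+27/\eta\leq30/\eta$.
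\end{proof}

We are now ready for the upper bound.

\begin{thm}\label{main}
For every $p\geq1$ there is a constant $\gamma_p$ such that, for all $M>p$ and all real or complex $M\times M$ matrices $G$,
\[
d(G)\leq\gamma_p\,\delta(G)^{\frac1{p+1}}\,\bigl(M\|G\|\bigr)^{\frac p{p+1}} .
\]
\end{thm}

\begin{proof}
By homogeneity, assume $\|G\|=1$. Fix $\epsilon>\delta(G)$ and put
\[
D=(M^p\epsilon)^{1/(p+1)},\qquad \eta_0=D/\sqrt M,\qquad \eta_1=D/M,
\qquad\text{so that}\qquad \epsilon=\eta_0^2\eta_1^{p-1}.
\]
We must show that $d(G)=O(D)$. Since $d(G)\leq\|G\|+d(0)=1$, we may assume that $D$ is below a small constant depending on $p$, and in particular that $D\leq1/2$.

Lemmas \ref{flags} and \ref{oneside} give a configuration with $\|G^\pm-G\|<\epsilon$, so $\|\Delta\|<2\epsilon$. We will clear the rows of $\Delta$ one at a time, without changing its other rows.

\emph{Clearing row $i$.} A vector $w\in P_i$ can be removed from row $i$ of $\Delta$ by subtracting it from $g_i^+$. A vector $w\in Q_i$ can be removed by adding it to $g_i^-$. We call these operations \emph{absorptions}. They do not change the flags.

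First absorb the parts of the row that lie in $E_{i-p}$ and $F_{i+p}$. What remains is the sum of at most $2p-1$ vectors $\Delta_{ik}e_k$ with $|k-i|<p$. By the definition of the flags,
\[
e_k\in Y\bigl([k-p,k+p]\cap[1,M]\bigr).
\]
We maintain a list of \emph{terms} $(J,w)$, with $w\in Y(J)$, whose vectors add up to row $i$ of the current mismatch. The terms just described form generation $0$.

At each step, select a term $(J,w)$ whose interval $J=[b,a]$ is \emph{shortest}. If $w=0$, delete the term. If $a\leq i$ or $b\geq i$, absorb $w$ and delete the term.

Otherwise $b<i<a$. Write $w=\rho y$ with $\rho>0$ and $\|y\|=1$. Let $\eta=\eta_0$ if the term is of generation $0$, and $\eta=\eta_1$ otherwise. Put
\[
Z=\{\zeta:\ell_r(\zeta)=0\text{ for all }r\neq i\text{ with }b<r<a\}.
\]
This space has codimension at most $|J|-3$, and a move with $\zeta\in Z$ changes only row $i$ of the mismatch.

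Every other term $([b',a'],w')$ has $b'\leq b$ or $a'\geq a$, because $J$ is shortest. By Lemma \ref{move}(iv), it remains a term after the move if we replace $w'$ by $w'S$ or by $w'S'$, respectively. Fix one such choice for each term. These replacements, like the change in row $i$, add multiples of $y$ that depend linearly on $\zeta$. Hence the list is correct after the move if we replace $w$ by
\[
\bigl(\rho+\alpha(\zeta)\bigr)y\in\hat Y(J),
\]
where $\alpha$ is a linear functional. There are two cases.
\begin{itemize}
\item Some $\zeta\in Z$ with $\|\zeta\|\leq\eta$ has $\alpha(\zeta)=-\rho$. Make that move and delete the term.
\item There is no such $\zeta$. By linearity, $|\alpha(\zeta)|<\rho$ for all $\zeta\in Z$ with $\|\zeta\|\leq\eta$. Make the move given by Lemma \ref{split}. Replace the term by three terms of the next generation, with intervals of length $|J|-2$ and vectors of norm at most $60\rho/\eta$.
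\end{itemize}

A term of generation $g$ has $|J|\leq2p+1-2g$, and only terms with $|J|\geq3$ are split. So there are no generations beyond $p$, and the row is cleared in at most $(2p-1)(1+3+\dots+3^p)=O(1)$ steps.

A move multiplies the norms of the other terms by at most $3/2$. Thus the terms of generation $0$ have norm $O(\epsilon)$. Those of generation $g$, for $1\leq g\leq p$, have norm
\[
O\bigl(\epsilon\,\eta_0^{-1}\eta_1^{-(g-1)}\bigr)=O\bigl(\eta_0\,\eta_1^{p-g}\bigr).
\]
In particular, every absorbed vector has norm $O(\eta_0)$.

\emph{The total change.} Consider any initial part of the whole process in which $\|G^\pm\|\leq2$ before each step. There are three contributions to the change in $G^\pm$.

The absorptions change each row by $O(\eta_0)$. Their sum has Frobenius norm $O(\sqrt M\eta_0)=O(D)$.

There are $O(M)$ moves for terms of positive generation. By Lemma \ref{move}(ii), their sum has norm $O(M\eta_1)=O(D)$.

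A move for a term of generation $0$ adds $fy$, where $\|f\|\leq2\eta_0$. This term started as $\Delta_{ik}e_k$ and has since been multiplied by $O(1)$ matrices of the form $I+O(\eta_0)$. Hence $y=\theta e_k+O(\eta_0)$ with $|\theta|=1$. Each $k$ arises from at most $2p-1$ rows $i$. So the matrices $\theta fe_k$ add up to a matrix with columns of norm $O(\eta_0)$, whose Frobenius norm is $O(D)$. The remainders add up to $O(M\eta_0^2)=O(D^2)$.

The total change is therefore $O(D)$. Initially $\|G^\pm\|\leq1+\epsilon\leq3/2$, so for small $D$ the bound $\|G^\pm\|\leq2$ holds throughout, by induction on the number of steps.

At the end, $G^+=G^-$. This matrix satisfies $\delta=0$ by Lemma \ref{flags} and is within $O(D)$ of $G$. Lemma \ref{closure} gives $d(G)=O(D)$. Finally, let $\epsilon$ decrease to $\delta(G)$.
\end{proof}

\section{The lower bound}

The $3\times3$ example works because it hides a product of two small numbers. To hide a product of $p+1$ of them, consider the following rows $u_r$ and columns $v_s$ of length $2p$, where $0<t\leq1$ and $e_0=0$:
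\begin{align*}
u_r&=e_{r-1}+te_{r+1}\quad(1\leq r\leq2p-1),\\
v_s&=e_{s+2}^T\quad(1\leq s\leq2p-2),\qquad\qquad
v_{2p-1}=\sum_{l=1}^p(-t)^{p+1-l}e_{2l}^T .
\end{align*}
Then $u_rv_s=0$ whenever $r\leq s$, with the one exception $u_1v_{2p-1}=(-1)^pt^{p+1}$.

\begin{lem}\label{gadget}
There is $c>0$, depending only on $p$, with the following property. If real or complex vectors $\tilde u_r,\tilde v_s$ satisfy $\tilde u_r\tilde v_s=0$ for all $1\leq r\leq s\leq2p-1$, then at least one of them is farther than $ct$ from the corresponding $u_r$ or $v_s$.
\end{lem}

\begin{proof}
Suppose that all the distances are at most $ct$, with $c$ small. The matrix $T$ with columns $e_1^T,e_2^T,\tilde v_1,\dots,\tilde v_{2p-2}$ is $I+O(ct)$. Replace $\tilde u_r$ by $\tilde u_rT$ and $\tilde v_s$ by $T^{-1}\tilde v_s$. The distances are then $O(ct)$, and $\tilde v_s=v_s$ for $s\leq2p-2$. The equations for these values of $s$ say that $\tilde u_r$ is supported on the coordinates $k\leq r+1$.

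Write the $k$th coordinate of $\tilde v_{2p-1}$ as $t^{n_k}x_k$, where $n_k=p+1-\lceil k/2\rceil$. Put $x_0=0$ and $m=\max_k|x_k|$. Since $n_{2p-1}=n_{2p}=1$, we have
\begin{equation}\label{ends}
x_{2p-1}=O(c),\qquad x_{2p}=-1+O(c).
\end{equation}
The exponents satisfy $n_{r-1}=n_{r+1}+1$, and $n_k\geq n_{r+1}$ for $k\leq r+1$. Dividing the equation $\tilde u_r\tilde v_{2p-1}=0$ by $t^{n_{r+1}+1}$ therefore gives
\[
x_{r-1}+x_{r+1}=O(cm),\qquad 1\leq r\leq2p-1 .
\]
Starting from $x_0$, we find that $x_k=O(cm)$ for even $k$. Starting from $x_{2p-1}$, we find that $x_k=O(c+cm)$ for odd $k$. For small $c$ this forces $m=O(c)$, which contradicts \eqref{ends}.
\end{proof}

\begin{thm}\label{lower}
For every $p\geq1$ there is $c_p>0$ with the following property. If $M\geq7p$ and $0<\epsilon\leq1/M$, there is a real invertible $M\times M$ matrix $G$ with
\[
\|G\|\leq1,\qquad \delta(G)\leq\epsilon,\qquad d(G)\geq c_p(M\epsilon)^{\frac1{p+1}},
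\]
even if complex banded matrices are allowed in the definition of $d$.
\end{thm}

\begin{proof}
Let $N=\lfloor(M-3p)/(4p)\rfloor$, so that $M/(11p)\leq N\leq M$. Put $t=(N\epsilon)^{1/(p+1)}\leq1$. We assign to each index $i\in[1,M]$ a row $a_i$ and a column $b_i$ of length $2p$. At the two ends, put
\[
a_i=e_i,\quad b_i=-e_{p+i}^T,\qquad a_{M-p+i}=e_{p+i},\quad b_{M-p+i}=e_i^T\qquad(1\leq i\leq p).
\]
In between, place $N$ copies of the vectors of Lemma \ref{gadget}. For $0\leq m<N$ and $i_m=3p+4pm$, put
\[
a_{i_m+r}=N^{-1/2}u_r,\qquad b_{i_m+s-p+1}=N^{-1/2}v_s\qquad(1\leq r,s\leq2p-1).
\]
All the remaining vectors are zero.

The copies are more than $p$ indices away from each other and from the two end groups. Within a copy, the condition $|i-j|<p$ on the indices of $a_i$ and $b_j$ is equivalent to $r\leq s$. Hence $a_ib_j=0$ for $|i-j|<p$, except for $N$ products of modulus $t^{p+1}/N=\epsilon$. These lie in distinct rows and columns.

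Let $(U_+\ \ U_-)$ be the matrix with rows $a_i$, and let $\binom{V_+}{-V_-}$ be the matrix with columns $b_j$, where $U_\pm$ are $M\times p$ and $V_\pm$ are $p\times M$. Then
\[
a_ib_j=(U_+V_+-U_-V_-)_{ij}.
\]
Define $G$ to equal $U_+V_+$ on and above the diagonal, and $U_-V_-$ below it. The four factors have Frobenius norm $O(1)$, so $\|G\|=O(1)$. The blocks $C_n$ differ from those of $U_+V_+$, and the blocks $C_n'$ from those of $U_-V_-$, only at exceptional entries. Thus $\delta(G)\leq\epsilon$.

Let $\mathcal F$ and $\mathcal L$ be the sets of the first and the last $p$ indices. By construction $G[\mathcal F,\mathcal L]=G[\mathcal L,\mathcal F]=I$, and
\[
G[\,:\,,\mathcal L]=U_+,\quad G[\mathcal F,\,:\,]=V_+,\quad G[\,:\,,\mathcal F]=U_-,\quad G[\mathcal L,\,:\,]=V_- .
\]
Suppose that $\delta(\tilde G)=0$ and $\eta=\|\tilde G-G\|\leq1/2$. Put
\[
\tilde U_+=\tilde G[\,:\,,\mathcal L],\qquad \tilde V_+=\tilde G[\mathcal F,\mathcal L]^{-1}\tilde G[\mathcal F,\,:\,],
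\]
and define $\tilde U_-,\tilde V_-$ by exchanging $\mathcal F$ and $\mathcal L$. These factors are within $O(\eta)$ of $U_\pm,V_\pm$. This also holds in the Frobenius norm, since each has only $p$ rows or $p$ columns.

Each block $C_n$ of $\tilde G$ has rank at most $p$ and contains the invertible corner $\tilde G[\mathcal F,\mathcal L]$. It therefore equals the corresponding block of $\tilde U_+\tilde V_+$. Likewise, each block $C_n'$ equals that of $\tilde U_-\tilde V_-$. An entry with $|i-j|<p$ belongs to blocks of both kinds. So the rows and columns built from the new factors satisfy $\tilde a_i\tilde b_j=0$ for all $|i-j|<p$.

By Lemma \ref{gadget}, each of the $N$ copies contributes at least $c^2t^2/N$ to
\[
\sum_i\bigl(\|\tilde a_i-a_i\|^2+\|\tilde b_i-b_i\|^2\bigr)=O(\eta^2).
\]
Hence $d(G)\geq c't$, where $c'>0$ depends only on $p$. Finally, divide $G$ by $2\|G\|$, noting that $1\leq\|G\|=O(1)$, and perturb it slightly to make it invertible.
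\end{proof}

Theorems \ref{main} and \ref{lower}, together with $d(G)\leq\|G\|$, give the following description of the worst case.

\begin{cor}\label{modulus}
Let $\omega_p(M,\epsilon)=\sup\{d(G):\|G\|\leq1,\ \delta(G)\leq\epsilon\}$. For $M\geq7p$ and $\epsilon>0$,
\[
c_p\min\{1,(M\epsilon)^{\frac1{p+1}}\}\leq\omega_p(M,\epsilon)\leq\min\{1,\gamma_p(M^p\epsilon)^{\frac1{p+1}}\}.
\]
Thus the optimal H\"older exponent is $1/(p+1)$. For $p=1$, the worst case is $\min\{1,\sqrt{M\epsilon}\}$ up to absolute constant factors.
\end{cor}

\section{Extension to Infinite Dimensions}

Corollary \ref{modulus} shows that no estimate can be uniform in $M$. For integral operators, even the exact statement of Lemma \ref{closure} fails.

Let $\mathcal G_p$ be the set of integral operators on $L^2([0,1])$ with a continuous kernel $g$ whose restrictions to $[0,x_0]\times[x_0,1]$ and $[x_0,1]\times[0,x_0]$ have rank at most $p$ for every $x_0$. This set contains the Green's operators of invertible regular differential operators of order $2p$ with $p$ boundary conditions at each end. The Schr\"odinger operators considered in \cite{Lang}, with separated boundary conditions, belong to the case $p=1$.

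\begin{thm}
Let $m(x)=(1,x,\dots,x^{p-1})$. The operator with kernel $\mathrm{sgn}(y-x)\,m(x)m(y)^T$ has off-diagonal blocks of rank $p$ at every $x_0\in(0,1)$. Its distance from $\mathcal G_p$ in the operator norm is positive.
\end{thm}

\begin{proof}
The first statement is clear. For the second, choose a column $\phi$ of $p$ square integrable functions supported in $[0,\frac13]$, and a row $\psi$ of $p$ such functions supported in $[\frac23,1]$, with $\int\phi m=\int m^T\psi=I$. For a kernel $g$ in $\mathcal G_p$, put
\[
u(x)=\int g(x,y)\psi(y)\,dy,\qquad v(y)=\int\phi(x)g(x,y)\,dx,\qquad R=\iint\phi(x)g(x,y)\psi(y)\,dx\,dy .
\]
For $x\in[\frac13,\frac23]$, the rank condition on $[0,x]\times[x,1]$ shows that the matrix
\[
\begin{pmatrix}v(x)&R\\ g(x,x)&u(x)\end{pmatrix}
\]
is singular. Hence $g(x,x)=u(x)R^{-1}v(x)$ if $R$ is invertible.

Suppose that a sequence in $\mathcal G_p$ converges in norm to our operator. Along it, $R\to I$, while $u\to m$ and $v\to m^T$ in $L^2([\frac13,\frac23])$. So $g(x,x)\to\|m(x)\|^2$ in $L^1([\frac13,\frac23])$. The same argument for the lower blocks gives $g(x,x)\to-\|m(x)\|^2$. This is impossible, since $\|m(x)\|\geq1$.
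\end{proof}

\section{Open Question}

For $p\geq2$ we have not determined the dependence on $M$. The gap in Corollary \ref{modulus} arises from the moves of positive generation, which we added by the triangle inequality. Is $\omega_p(M,\epsilon)=O((M\epsilon)^{1/(p+1)})$ for every $p$?

Symmetry can change the exponent. Let $G$ be real symmetric and $p=1$. Take $G^+$ from Lemma \ref{oneside} and reflect its upper triangle across the diagonal. The result satisfies $\delta=0$. Triangular truncation has norm $O(\log M)$ \cite{KP}, so Lemma \ref{closure} gives $d(G)=O(\delta(G)\log M)$. Reflection does not work for $p\geq2$, because the blocks then cross the diagonal. We do not know the optimal exponent for real symmetric matrices in that case.

\section{Conclusion}

We have shown that the $(p+1)$st singular values of the overlapping corner blocks control the distance to the inverses of banded matrices, with no assumption on the condition number. The control is of H\"older type, and for $M\geq7p$ its exact exponent is $1/(p+1)$. For tridiagonal matrices the dependence on the size is also determined up to constants. For integral operators, the rank conditions alone do not force an operator to be close to the Green's operator of a differential operator of order $2p$ with $p$ boundary conditions at each end.

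\end{document}
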